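\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,parskip,mathpazo}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\opnorm}[1]{\left\| #1 \right\|_{\mathsf{op}}}
\newcommand{\wnorm}[1]{\left\| #1 \right\|_{\mathsf{w}}}

\title{A Short Proof of $5/2$-Order $L^2$-Accuracy for a Randomized
Runge-Kutta-Nystr\"om Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bou-Rabee and Kleppe proved that their randomized Runge-Kutta-Nystr\"om method
approximates Hamiltonian flows with $L^2$-error of order $5/2$ when the potential
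has Lipschitz gradient and Hessian. We give a short, self-contained proof of this
theorem, with the same hypotheses and smaller constants. The numerical solution
lies on a cubic spline that solves Newton's equation up to a defect, and the
leading part of the defect integrates over each step to a martingale difference.
The same argument proves their companion theorem on unadjusted kinetic Langevin
Monte Carlo.
\end{abstract}

\section{Introduction}

The bias of an unadjusted Hamiltonian or kinetic Langevin sampler can be
controlled by the $L^2$-error of its time integrator. Evaluating the force at a
random time within each step can reduce this error, because the quadrature errors
of different steps then partly cancel. For Lipschitz forces this gives
integrators of order $3/2$ \cite{ShenLee,BM}.

Randomized integrators for ODEs go back to Stengle \cite{Stengle}. Methods of
arbitrary order were constructed by Heinrich and Milla \cite{HM} and by Daun
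\cite{Daun}, and Kruse and Wu \cite{KW} analyzed two explicit schemes by a
martingale argument. Recent additions include a diagonally implicit method of
order $5/2$ \cite{EJKP} and randomized Adams methods \cite{ZZW}.

For Hamiltonian flows, Bou-Rabee and Kleppe \cite{BK} introduced a randomized
Runge-Kutta-Nystr\"om scheme, called rRKN 2.5, with two force evaluations per step.
Their main theorem is an explicit $L^2$-error bound of order $5/2$. Its proof, the
only one we know of, follows the pattern of Milstein's fundamental theorem
\cite[Theorem 1.1.1]{MT} and restarts the exact flow at every iterate. It needs
a Lipschitz estimate for the exact flow, a priori bounds, a local bias bound, and
a local mean-square bound. The last two come from expanding the exact flow and
estimating twelve remainder terms.

This paper gives a shorter proof of that theorem (Theorem~\ref{thm:main}) and of
its kinetic Langevin counterpart (Theorem~\ref{thm:ukLa}). We substitute the
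numerical solution into the differential equation, so the exact flow is never
restarted or expanded and no local errors are computed. There are three
ingredients: (a) a step of the scheme follows a cubic whose second derivative
linearly interpolates the force along a parabola; (b) the integral of the
interpolation error has mean exactly zero; and (c) Gr\"onwall's inequality bounds
the global error by the time integral of the defect.

The tools are classical. For error bounds in terms of a defect, and for the
polynomial description of collocation methods, see
\cite[Sections I.10 and II.7]{HNW}. Bou-Rabee and Marsden \cite{BM} use a
piecewise quadratic interpolation of their $3/2$-order scheme. The averaging
identity behind (b) is built into the design of rRKN 2.5 and is used in the local
bias bound of \cite{BK}. The combination of a martingale of quadrature errors with
Gr\"onwall's inequality is found in \cite{KW} and, for interpolation errors, in
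\cite{ZZW}. Those two papers take the quadrature along the exact solution and then
use Lipschitz continuity of the numerical increment. For rRKN 2.5 the direct
Lipschitz estimate contains the reciprocal of the random node, which is not square
integrable. Working along the numerical solution makes this estimate unnecessary.

Section~\ref{sec:algorithms} recalls the algorithms and introduces the cubic.
Section~\ref{sec:theory} states the theorems and two lemmas, and then proves them
in that order.

\section{The Randomized Algorithms}\label{sec:algorithms}

\subsection{Randomized Runge-Kutta-Nystr\"om 2.5 as a Cubic Spline}

Given a potential $U:\R^d\to\R$ with force $\F=-\nabla U$, write
$\varphi_t(z)=(q_t,v_t)$ for the solution of
\begin{equation}\label{eq:exact}
\dot q_t=v_t,\qquad \dot v_t=\F(q_t),\qquad (q_0,v_0)=z=(x,v)\in\R^{2d}.
\end{equation}
Fix a step size $h>0$ and put $t_k=kh$. For $u\in(0,1]$, the one-step map of
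\cite{BK} is
\[
\Theta_h(u)(z)=\Big(x+hv+\frac{h^2}{2}\F^-+\frac{h^2}{6u}(\F^+-\F^-),\ \
v+h\F^-+\frac{h}{2u}(\F^+-\F^-)\Big),
\]
where $\F^-=\F(x)$ and $\F^+=\F\big(x+uhv+\frac12(uh)^2\F^-\big)$. Let
$\cU_0,\cU_1,\dots$ be independent, each with the triangular density $2u$ on
$(0,1]$. The rRKN 2.5 iterates are
\begin{equation}\label{eq:rRKN}
Z_{t_{k+1}}=\Theta_h(\cU_k)(Z_{t_k}),\qquad Z_0=z.
\end{equation}

To describe a step in continuous time, define for $s\in[0,h]$
\begin{equation}\label{eq:cubic}
\begin{aligned}
p(s)&=x+sv+\frac{s^2}{2}\F(x), &\qquad g(s)&=\F(p(s)),\\
D&=\frac{g(uh)-g(0)}{uh}, & c(s)&=p(s)+\frac{s^3}{6}D.
\end{aligned}
\end{equation}
Since $\F^+-\F^-=uhD$, the cubic $c$ satisfies
\[
(c(0),c'(0))=z,\qquad (c(h),c'(h))=\Theta_h(u)(z).
\]
Its second derivative $c''(s)=g(0)+sD$ is the linear interpolant of $g$ at the
nodes $0$ and $uh$. We can therefore write
\begin{equation}\label{eq:defect}
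c''=\F(c)+\alpha+\beta,\qquad
\alpha(s):=g(0)+sD-g(s),\qquad \beta(s):=\F(p(s))-\F(c(s)).
\end{equation}
We call $\alpha+\beta$ the \emph{defect}.

\subsection{The Unadjusted Kinetic Langevin Chain}

For a friction $\gamma>0$ and $b\in\R^d$, let
\[
O_h(b)(x,v)=\big(x,\ e^{-\gamma h}v+(1-e^{-2\gamma h})^{1/2}\,b\big).
\]
Take i.i.d.\ vectors $\xi_k\sim\mathcal N(0,I_d)$, independent of $(\cU_k)$. The
unadjusted kinetic Langevin algorithm (ukLa) and the exact splitting start from
the same point $z$ and use the same $\xi_k$:
\begin{equation}\label{eq:chains}
Z^u_{t_{k+1}}=O_h(\xi_k)\circ\Theta_h(\cU_k)(Z^u_{t_k}),\qquad
Z^e_{t_{k+1}}=O_h(\xi_k)\circ\varphi_h(Z^e_{t_k}).
\end{equation}

\section{Theory}\label{sec:theory}

\subsection{\texorpdfstring{$L^2$}{L2}-accuracy Theorems}

The hypotheses are those of \cite{BK}.

\begin{assumption}
$U\in C^2(\R^d)$, and there are $L>0$ and $L_H\ge0$ such that:
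\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{A1} $\min U=U(0)=0$;
\item\label{A2} $|\nabla U(x)-\nabla U(y)|\le L|x-y|$ for all $x,y$;
\item\label{A3} $\opnorm{\nabla^2U(x)-\nabla^2U(y)}\le L_H|x-y|$ for all $x,y$.
\end{enumerate}
\end{assumption}

Errors are measured in the norm given by $\wnorm{(x,v)}^2=|x|^2+L^{-1}|v|^2$.

\begin{theorem}[rRKN 2.5 against the Hamiltonian flow]\label{thm:main}
Assume \ref{A1}--\ref{A3}, and let $T,h>0$ with $LT^2\le1/4$ and
$T/h\in\mathbb Z$. For every $z\in\R^{2d}$, the iterates \eqref{eq:rRKN} satisfy
\begin{equation}\label{eq:main}
\max_{t_k\le T}\Big(E\wnorm{Z_{t_k}-\varphi_{t_k}(z)}^2\Big)^{1/2}
\le\Big(\frac e2\wnorm{z}+e^2\,\frac{L_H}{L}\wnorm{z}^2\Big)(L^{1/2}h)^{5/2}.
\end{equation}
\end{theorem}

\begin{remark}
Note that $(L_H/L)(L^{1/2}h)^{5/2}=L^{1/2}L_Hh^3/(L^{1/4}h^{1/2})$. Hence
\cite[Theorem 1]{BK} is \eqref{eq:main} with $e/2$ and $e^2$ replaced by the
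larger constants $\frac{11}{10}e^{5/2}$ and $9e^{5/2}$.
\end{remark}

\begin{theorem}[ukLa against the exact splitting]\label{thm:ukLa}
Under the hypotheses of Theorem~\ref{thm:main}, the chains \eqref{eq:chains}
satisfy
\begin{equation}\label{eq:ukLa}
\max_{t_k\le T}\Big(E\wnorm{Z^u_{t_k}-Z^e_{t_k}}^2\Big)^{1/2}
\le\Big(\frac R2+\frac{L_H}{L}R^2\Big)(L^{1/2}h)^{5/2},
\end{equation}
where $R=e\big(\wnorm{z}^2+2(d+2)\gamma T/L\big)^{1/2}$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:ukLa} implies \cite[Theorem 2]{BK}, whose bound grows
exponentially in $\gamma T$. To see this, put $\eta=d\gamma T/L$. The
Burkholder-Davis-Gundy constants in that bound are at least $1$, and
$e^y-1\ge y$, so the bound is at least
\[
\Big(18\big(\wnorm{z}+\eta^{1/2}\big)
+241\,\frac{L_H}{L}\big(\wnorm{z}^2+2\eta\big)\Big)(L^{1/2}h)^{5/2}.
\]
Since $R^2\le e^2(\wnorm{z}^2+6\eta)$, the right side of \eqref{eq:ukLa} is at
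most the same expression with $4$ and $23$ in place of $18$ and $241$.
\end{remark}

\subsection{Lemmas used in the proofs}\label{sec:lemmas}

We first choose units. Replace $(t,v,\F)$ by $(L^{1/2}t,L^{-1/2}v,L^{-1}\F)$, and
accordingly $(h,T)$ by $(L^{1/2}h,L^{1/2}T)$. This preserves \eqref{eq:exact} and
\eqref{eq:rRKN}, and turns $\wnorm{\cdot}$ into the Euclidean norm $|\cdot|$.
With $K:=L_H/L$ and $n:=T/h$, the hypotheses then give
\begin{equation}\label{eq:units}
\F(0)=0,\qquad \F\text{ is $1$-Lipschitz},\qquad
\nabla\F\text{ is $K$-Lipschitz},\qquad h\le nh=T\le\tfrac12.
\end{equation}
We use these units from now on, and write $\|X\|_{r}=(E|X|^r)^{1/r}$.

\begin{lemma}[One step of rRKN 2.5]\label{lem:step}
Assume \eqref{eq:units}. For every $z\in\R^{2d}$ and $u\in(0,1]$,
\begin{gather}
|\Theta_h(u)(z)|\le(1+2h)|z|,\label{eq:growth}\\
\int_0^h|\alpha(s)|\,ds\le\frac{h^3}{4}\big(|z|+2K|z|^2\big),\qquad
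\int_0^h|\beta(s)|\,ds\le\frac{h^4}{16}|z|.\label{eq:size}
\end{gather}
If $u$ is drawn from the triangular density, then
\begin{equation}\label{eq:centered}
E\int_0^h\alpha(s)\,ds=0.
\end{equation}
\end{lemma}

\begin{lemma}[Gr\"onwall inequality]\label{lem:gronwall}
Let $f$ and $\varepsilon$ be nonnegative processes on $[0,T]$ with bounded,
right-continuous paths. If $f_t\le\varepsilon_t+\int_0^tf_s\,ds$ for all $t$, then
\[
f_t\le\varepsilon_t+\int_0^te^{t-s}\varepsilon_s\,ds
\qquad\text{and}\qquad
\|f_t\|_2\le e^T\sup_{s\le T}\|\varepsilon_s\|_2.
\]
\end{lemma}

\subsection{Proofs of \texorpdfstring{$L^2$}{L2}-accuracy Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t=t_k+s$ with $0\le s<h$, set
\[
(Q_t,V_t,\alpha_t,\beta_t)=(c(s),c'(s),\alpha(s),\beta(s)),
\]
where the right side is formed from the state $Z_{t_k}$ and the node $\cU_k$. The
path $(Q_t,V_t)$ is continuous and passes through the iterates. By
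\eqref{eq:exact} and \eqref{eq:defect}, the error
$\Delta_t=(Q_t-q_t,V_t-v_t)$ satisfies
\[
\Delta_t=\int_0^t\big(V_s-v_s,\ \F(Q_s)-\F(q_s)+\alpha_s+\beta_s\big)\,ds.
\]
The map $(x,v)\mapsto(v,\F(x))$ is $1$-Lipschitz, so
\begin{equation}\label{eq:error}
|\Delta_t|\le\varepsilon_t+\int_0^t|\Delta_s|\,ds,\qquad
\varepsilon_t:=\Big|\int_0^t(\alpha_s+\beta_s)\,ds\Big|.
\end{equation}

It remains to bound $\varepsilon_t$. Put $R=e|z|$. By \eqref{eq:growth},
$|Z_{t_k}|\le e^{2T}|z|\le R$ for $k\le n$. In particular,
\begin{equation}\label{eq:moment}
\|Z_{t_k}\|_4\le R\qquad(k\le n).
\end{equation}
By \eqref{eq:size}, the integral of $\alpha$ over a step, or over part of a step,
therefore has $L^2$-norm at most $A:=\frac14(R+2KR^2)h^3$. Since $\cU_k$ is
independent of the preceding steps, \eqref{eq:centered} shows that the integrals
$I_k=\int_{t_k}^{t_{k+1}}\alpha_s\,ds$ are martingale differences, and hence
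orthogonal in $L^2$. For $t\le T$, the interval $[0,t]$ consists of at most $n-1$
full steps and one further, possibly partial, step. Using \eqref{eq:size} for
$\beta$ as well, we get
\begin{equation}\label{eq:eps}
\|\varepsilon_t\|_2\le\big(\sqrt{n-1}+1\big)A+\frac{nh^4}{16}R
\le\Big(\frac{9}{32}R+\frac12KR^2\Big)h^{5/2},
\end{equation}
because $\sqrt{n-1}+1\le\sqrt{2n}\le h^{-1/2}$ and $nh^4\le\frac12h^{5/2}$.
Lemma~\ref{lem:gronwall} and $e^{1/2}<16/9$ now give
\begin{equation}\label{eq:final}
\|\Delta_t\|_2\le\Big(\frac R2+KR^2\Big)h^{5/2}\qquad(t\le T).
\end{equation}
At grid times, and in the original units, this is \eqref{eq:main}.
\end{proof}

\begin{remark}
The maximum in \eqref{eq:main} can be moved inside the expectation at the cost of
a factor $2$. Indeed, $\sup_t|\Delta_t|\le e^T\sup_t\varepsilon_t$ by
Lemma~\ref{lem:gronwall}, and the pathwise bound $|Z_{t_k}|\le R$ gives
$\sup_t\varepsilon_t\le\max_{m<n}|\sum_{k<m}I_k|+A+nh^4R/16$. By Doob's
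inequality, this maximum has $L^2$-norm at most $2\sqrt{n-1}\,A$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:ukLa}]
Define $a=e^{-\gamma h}$ and $\sigma^2=(1-a^2)/L\le2\gamma h/L$ in the original
units. In the units \eqref{eq:units}, the Ornstein-Uhlenbeck step is
$(x,v)\mapsto(x,av+\sigma\xi_k)$, and the number $R$ in the theorem satisfies
$R^2\ge e^2(|z|^2+n(d+2)\sigma^2)$. We establish the analogues of
\eqref{eq:moment} and \eqref{eq:error}.

For $y=(y_1,y_2)\in\R^{2d}$ and $\xi\sim\mathcal N(0,I_d)$,
\[
E|y+(0,\sigma\xi)|^4=|y|^4+2d\sigma^2|y|^2+4\sigma^2|y_2|^2+d(d+2)\sigma^4
\le\big(|y|^2+(d+2)\sigma^2\big)^2.
\]
Apply this conditionally on $(Z^u_{t_k},\cU_k)$. With \eqref{eq:growth}, $a\le1$
and Minkowski's inequality, it gives
$\|Z^u_{t_{k+1}}\|_4^2\le e^{4h}\|Z^u_{t_k}\|_4^2+(d+2)\sigma^2$. Thus
\[
\|Z^u_{t_k}\|_4^2\le e^{4T}\big(|z|^2+n(d+2)\sigma^2\big)\le R^2\qquad(k\le n),
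\]
which is \eqref{eq:moment} for $Z^u$.

On $[t_k,t_{k+1})$, form $(Q_t,V_t,\alpha_t,\beta_t)$ from $Z^u_{t_k}$ and
$\cU_k$, and put $(q_t,v_t)=\varphi_{t-t_k}(Z^e_{t_k})$. Define $\Delta_t$ as
before, so that $\Delta_{t_k}=Z^u_{t_k}-Z^e_{t_k}$. At each grid time the
Gaussian terms cancel, the position error is continuous, and the velocity error is
multiplied by $a$. With $w_{t,s}=a^{\lfloor t/h\rfloor-\lfloor s/h\rfloor}$, it
follows that
\[
\Delta_t=\int_0^t\Big(V_s-v_s,\
w_{t,s}\big[\F(Q_s)-\F(q_s)+\alpha_s+\beta_s\big]\Big)\,ds.
\]
Since $0\le w_{t,s}\le1$, the inequality in \eqref{eq:error} holds with
$\varepsilon_t=|\int_0^tw_{t,s}(\alpha_s+\beta_s)\,ds|$. For fixed $t$ the weight
is deterministic and constant on each step, so it preserves the orthogonality of
the $I_k$ and increases none of the bounds. Hence \eqref{eq:eps} holds, and
Lemma~\ref{lem:gronwall} gives \eqref{eq:final}. In the original units this is
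\eqref{eq:ukLa}.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By \eqref{eq:units}, $|p''|=|\F(x)|\le|x|\le|z|$ and
$|p'|\le|v|+|x|\le\sqrt2\,|z|$ on $[0,h]$. Since $\opnorm{\nabla\F}\le1$ and
$\nabla\F$ is $K$-Lipschitz, the derivative $g'=\nabla\F(p)\,p'$ satisfies
\[
|g'|\le\sqrt2\,|z|,\qquad
\operatorname{Lip}(g')\le|p''|+K\sup_{[0,h]}|p'|^2\le M:=|z|+2K|z|^2.
\]
In particular, the difference quotient $D$ satisfies $|D|\le\sqrt2\,|z|$.

By \eqref{eq:cubic},
\[
\Theta_h(u)(z)-z=h\,(v,\F(x))+\frac{h^2}{2}(\F(x),D)+\frac{h^3}{6}(D,0).
\]
As $h\le1/2$, this has norm at most
$\big(1+\frac{\sqrt3}{4}+\frac{\sqrt2}{24}\big)h|z|\le2h|z|$, which proves
\eqref{eq:growth}.

Next, $|uh-s|\le h$ for $s\in[0,h]$, so
\[
|\alpha(s)|=s\,\Big|\int_0^1\big(g'(\theta uh)-g'(\theta s)\big)\,d\theta\Big|
\le\frac{Mhs}{2},\qquad
|\beta(s)|\le\frac{s^3}{6}|D|\le\frac{s^3}{4}|z|.
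\]
Integrating over $[0,h]$ proves \eqref{eq:size}.

Finally, $g$ does not depend on $u$, and the triangular density cancels the
denominator of $D$:
\[
E\int_0^hsD\,ds=\frac{h^2}{2}\int_0^1\frac{g(uh)-g(0)}{uh}\,2u\,du
=\int_0^h\big(g(s)-g(0)\big)\,ds.
\]
This is \eqref{eq:centered}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gronwall}]
The function $t\mapsto e^{-t}\int_0^tf_s\,ds$ is absolutely continuous, with
derivative at most $e^{-t}\varepsilon_t$ almost everywhere. Hence
$\int_0^tf_s\,ds\le\int_0^te^{t-s}\varepsilon_s\,ds$, which gives the first claim.
The second follows from Minkowski's inequality and $1+\int_0^te^{t-s}ds=e^t$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK} N.~Bou-Rabee and T.~S.~Kleppe. Randomized Runge-Kutta-Nystr\"om
methods for unadjusted Hamiltonian and kinetic Langevin Monte Carlo.
arXiv:2310.07399, 2023. Theorem numbers refer to the version of October 2024.

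\bibitem{BM} N.~Bou-Rabee and M.~Marsden. Unadjusted Hamiltonian MCMC with
stratified Monte Carlo time integration. arXiv:2211.11003, 2022.

\bibitem{Daun} T.~Daun. On the randomized solution of initial value problems.
\emph{J. Complexity} 27 (2011), 300--311.

\bibitem{EJKP} M.~Eisenmann, M.~Jans, R.~Kruse, and H.~Podhaisky. Error bound and
stability analysis for a randomized singly diagonally implicit Runge-Kutta method.
arXiv:2607.18928, 2026.

\bibitem{HNW} E.~Hairer, S.~P.~N{\o}rsett, and G.~Wanner. \emph{Solving Ordinary
Differential Equations I: Nonstiff Problems}. 2nd ed., Springer, 1993.

\bibitem{HM} S.~Heinrich and B.~Milla. The randomized complexity of initial value
problems. \emph{J. Complexity} 24 (2008), 77--88.

\bibitem{KW} R.~Kruse and Y.~Wu. Error analysis of randomized Runge-Kutta methods
for differential equations with time-irregular coefficients.
\emph{Comput. Methods Appl. Math.} 17 (2017), 479--498.

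\bibitem{MT} G.~N.~Milstein and M.~V.~Tretyakov. \emph{Stochastic Numerics for
Mathematical Physics}. 2nd ed., Springer, 2021.

\bibitem{ShenLee} R.~Shen and Y.~T.~Lee. The randomized midpoint method for
log-concave sampling. \emph{Advances in Neural Information Processing Systems} 32
(2019).

\bibitem{Stengle} G.~Stengle. Numerical methods for systems with measurable
coefficients. \emph{Appl. Math. Lett.} 3 (1990), 25--29.

\bibitem{ZZW} P.~Zhu, J.~Zhang, and X.~Wang. When Adams methods meet
randomization: higher-order convergence and strong probabilistic stability.
arXiv:2612.44467.

\end{thebibliography}

\end{document}
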